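\documentclass[letterpaper,conference,10pt]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}
\usepackage[vlined,ruled]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{\bf Multi-Robot Coverage of an Unknown Gaussian Field:\\
An Adaptive Sequencing Algorithm and Exact Regret Asymptotics}
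\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a team of robots that covers a graph while learning a sensory field with a Gaussian prior. Wei, McDonald and Srivastava bounded the expected cumulative coverage regret for this problem by $O(T^{2/3}\log^3T)$. We give an algorithm, Adaptive Sequencing of Learning and Coverage (ASLC), whose regret is $O(T^{1/3})$ for every graph and every nonsingular covariance. For the prior conditioned on positive fields, we then show that the least regret over all policies is $(\kappa\Gamma+o(1))T^{1/3}$. Here $\kappa$ is a universal constant from sequential testing, and $\Gamma$ is an explicit surface integral determined by the instance. If $\Gamma=0$, the least regret is $O(\log^2T)$. Both cases occur. In particular, the second holds on every uniform rectangular grid with at least two robots.
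\end{abstract}

\section{Introduction}
\label{sec:introduction}
A robot that leaves its post to take measurements serves its surroundings poorly while it is away. A robot that never leaves may stay at the wrong post for the whole mission. A team working in an unfamiliar environment must therefore decide how much service to give up in return for information.

In the \emph{coverage problem}~\cite{Cortes2004}, demand for service is described by a sensory function $\phi$. The robots divide the environment among themselves and choose positions that make the $\phi$-weighted service distance small. When $\phi$ is known, Lloyd's algorithm~\cite{Lloyd1982} and its gossip variants~\cite{Bullo2012,Durham2012} lead to a centroidal Voronoi partition. When $\phi$ is unknown, it can be learned through a parametric model~\cite{Schwager2009} or a Gaussian process~\cite{Todescato2017,Benevento2020}.

The closest work to ours is that of Wei, McDonald and Srivastava~\cite{Wei2021}. They define a coverage regret that measures the departure of the team from a centroidal Voronoi partition of a graph. Their Deterministic Sequencing of Learning and Coverage (DSLC) algorithm has expected cumulative regret $O(T^{2/3}\log^3T)$ under a squared exponential kernel. Deterministic schedules have since been extended to several fidelity levels~\cite{McDonald2021} and several tasks~\cite{Wei2026}. A different objective, the total demand inside the sensing footprints, is treated in~\cite{Prajapat2022,Zhang2024}. For that objective, Zhang, Ma and Li~\cite{Zhang2024} obtain $\widetilde O(\sqrt T)$ regret with travel included. For the regret of~\cite{Wei2021}, we know of no published improvement of the exponent $2/3$, and of no published lower bound.

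Our analysis uses several ideas from statistics. When information must be bought with costly actions, $T^{2/3}$ is the typical worst-case rate~\cite{Bartok2014}. Averaging over a smooth prior can give much less, because near ties are rare. This effect underlies the $\log^2T$ Bayes regret of bandits~\cite{Lai1987,Atsidakou2023} and fast rates under margin conditions~\cite{Audibert2007}. Our limiting problem is Chernoff's sequential test for the sign of a drift~\cite{Chernoff1961}; its role as a limit of one-parameter testing problems is studied in~\cite{Bickel1972}. We reduce to it along a least favorable direction, as in~\cite{Stein1956}, and we price information by an allocation problem in the tradition of~\cite{Elfving1952,Graves1997}. Coverage regret brings a difficulty of its own. It vanishes at \emph{every} centroidal Voronoi partition, so the team may avoid a hard decision by moving to another partition. We must identify the decisions that cannot be avoided.

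This paper makes three contributions. First, we present ASLC, which keeps the epochs and the pairwise partitioning of DSLC but lets the data end each learning phase. Its regret is $O(T^{1/3})$, without knowledge of the horizon or the prior (Theorem~\ref{thm:upper}). Second, for positive fields we determine $\lim T^{-1/3}\Reg_T^*$ on every graph, where $\Reg^*_T$ is the least expected regret of any policy (Theorem~\ref{thm:exact}). When this limit is zero, we show that $\Reg_T^*=O(\log^2T)$ (Theorem~\ref{thm:log}). Third, we decide between these cases for several families of graphs. The exponent $1/3$ cannot be lowered in general for any team size, while uniform grids with two or more robots have polylogarithmic regret.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:algorithm} describes ASLC, and Section~\ref{sec:analysis} contains the regret analysis. Section~\ref{sec:examples} treats particular environments, and Section~\ref{sec:conclusions} concludes.

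\section{Problem Formulation}
\label{sec:problem}
We use the model of~\cite{Wei2021} and make explicit the class of policies to which the lower bound applies.

\subsection{Graph Representation of Environment}
Let $G=(V,E)$ be a connected undirected graph with $m\ge2$ vertices and positive edge lengths, and let $N\le m$ be the number of robots. We write $d$ for shortest-path distance in $G$ and $d_U$ for distance in the subgraph induced by $U\subseteq V$. The sensory function is a vector $\phi\in\R^m$. At each time step, a robot at $v$ observes $\phi(v)$ plus independent $\cN(0,\sigma^2)$ noise, where $\sigma>0$.

\subsection{Prior on the Sensory Function}
In~\cite{Wei2021}, $\phi$ is described as positive and is also given a Gaussian prior. We treat both readings. Fix any mean $\mu_0$ and any positive definite covariance $\Lambda_0^{-1}$.
\begin{itemize}
\item In the \emph{Gaussian model}, $\phi\sim\cN(\mu_0,\Lambda_0^{-1})$ and $\Omega=\R^m$.
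\item In the \emph{positive model}, this law is conditioned on $\Omega=\R^m_{>0}$.
\end{itemize}
In both cases $p$ denotes the density of $\phi$ on $\R^m$.

\subsection{Voronoi Partition and Coverage Problem}
A \emph{state} $a=(\eta,P)$ consists of a partition of $V$ into connected cells $P_1,\dots,P_N$ and positions $\eta_i\in P_i$. It \emph{occupies} the vertices $\eta_i$. The finite set of states is $\cS$. The coverage cost is
\[
\cH(\eta,P)=h_a\cdot\phi,\qquad h_a(v)=d_{P_i}(\eta_i,v)\ \text{ for }v\in P_i .
\]
A \emph{centroid} of $P_i$ minimizes $\sum_{v\in P_i}d_{P_i}(\cdot,v)\phi(v)$ over $P_i$, and $c(P)$ denotes a vector of centroids.

Given distinct positions $\eta$, a Voronoi partition $\cV(\eta)$ assigns each vertex to a nearest robot, with ties broken by any fixed priority order of the robots. A shortest path from a robot to one of its vertices then stays in its cell. Hence $(\eta,\cV(\eta))$ is a state, and its cost vector is $h_\eta:=\min_i d(\eta_i,\cdot)$.

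\subsection{Performance Evaluation}
\begin{definition}[Coverage Regret,~\cite{Wei2021}]
If the team is in state $a_t=(\eta_t,P_t)$ at time $t$, it incurs the regret
\[
R_t(\phi)=2\cH(\eta_t,P_t)-\cH(c(P_t),P_t)-\cH(\eta_t,\cV(\eta_t)).
\]
\end{definition}

For $a=(\eta,P)$ and $v\in P_i$, define
\[
f_{a,v}=\big(d_{P_i}(\eta_i,\cdot)-d_{P_i}(v,\cdot)\big)\one_{P_i},\quad f_{a,0}=h_a-h_\eta\ge0 .
\]
Each of these vectors has the form $h_a-h_b$ with $b\in\cS$. Put
\begin{equation}\label{eq:r}
r_a(\phi)=\sum_{i=1}^N\max_{v\in P_i}f_{a,v}\cdot\phi+(f_{a,0}\cdot\phi)_+ .
\end{equation}
Then $R_t(\phi)\le r_{a_t}(\phi)$, with equality for positive $\phi$. Each $r_a$ is nonnegative, vanishes at $0$, and is $L$-Lipschitz in the Euclidean norm for a common $L$. A state that minimizes $h_a\cdot\phi$ has $r_a(\phi)=0$. For signed fields $R_t$ can be negative, so we study optimality only in the positive model.

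A \emph{policy} chooses each $a_t\in\cS$ from all earlier samples and an independent random seed. Let
\[
\Reg_T^*=\inf_{\text{policies}}\E\Big[\sum_{t=1}^TR_t(\phi)\Big].
\]
Our lower bound thus allows instantaneous motion and communication. Our upper bounds also hold with the following delays.

\begin{assumption}\label{ass:delay}
A broadcast to the team, or a move to a prescribed state (up to relabeling the robots), takes a number of steps whose conditional mean, given $\phi$ and the past, is bounded by a constant.
\end{assumption}

During a delay the states are arbitrary, regret is charged, and samples are discarded. Throughout, $C$ denotes constants that depend only on $G$, $N$, $\sigma$, the prior and the delay bound. These are held fixed as $T$ grows.

\section{Adaptive Sequencing of Learning and Coverage (ASLC) Algorithm}
\label{sec:algorithm}
Each epoch of ASLC (Algorithm~\ref{algo}) consists of a \emph{screening} procedure and a coverage phase of length $H$. Screening has a parameter $\varepsilon\in(0,1]$ with $\varepsilon H^{2/3}\ge1$; ASLC uses $\varepsilon=1$. It runs through levels $n=1,2,4,\dots,\bar n$, where $\bar n$ is the least power of two with $\bar n\ge\varepsilon H^{2/3}$.

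\begin{algorithm}[t]
{\footnotesize
\For{epoch $j=0,1,2,\dots$}{
Set $H=2^j$ and $\varepsilon=1$\;
\For{level $n=1,2,4,\dots,\bar n$}{
\emph{\textbf{Estimation phase:}} bring the number of samples per vertex in this epoch to $n$, and share the estimate $x_n$\;
\emph{\textbf{Certification phase:}} settle at a state $a$ with $r_a(x_n)=0$, and leave the inner loop if \eqref{eq:cert} holds\;
}
\emph{\textbf{Coverage phase:}} hold the current state for $H$ steps\;
}}
\caption{ASLC}\label{algo}
\end{algorithm}

\subsection{Estimation Phase}
At level $n$, each robot tours its cell until it has recorded $n$ samples of every vertex in this epoch. It then broadcasts the sample means. We regard all noise variables as drawn in advance. The vector of means is then $\phi+e_n$, where
\[
e_n\sim\cN(0,\sigma^2I/n)\ \text{ is independent of }\phi
\]
and is defined whether or not level $n$ is reached. In the Gaussian model we set $x_n=\phi+e_n$. In the positive model we take the entrywise absolute value of this vector. In both models, almost surely,
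\begin{equation}\label{eq:est}
x_n\in\Omega,\qquad\norm{x_n-\phi}\le\norm{e_n}.
\end{equation}

\subsection{Certification Phase}
The team first \emph{settles}, that is, it runs a local search with weights $x_n$ until no update strictly lowers the cost. Only strictly improving updates are carried out. If $x_n$ is positive and $N\ge2$, the search is pairwise partitioning~\cite{Durham2012}: a uniformly chosen pair of robots with adjacent cells takes the best two positions in the union of these cells, and splits the union by the Voronoi rule for its induced metric. Otherwise the search uses the Lloyd updates $\eta\leftarrow c(P)$ and $P\leftarrow\cV(\eta)$.

Let $\rho_n=H^{1/6}n^{-3/4}$. The settled state $a$ is \emph{certified} if
\begin{equation}\label{eq:cert}
f_{a,v}\cdot x_n+\rho_n\norm{f_{a,v}}\le0\quad\text{for all }v\in V\cup\{0\}.
\end{equation}
This says that $r_a$ vanishes on the closed ball $\B(x_n,\rho_n)$. When $x_n$ is positive, a settled state has $f_{a,0}=0$, so each robot checks only its own cell.

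For the optimality results we also use an \emph{exhaustive rule}. Under this rule, if any state has $r_a=0$ on $\B(x_n,\rho_n)\cap\Omega$, the team certifies one such state and moves there.

\subsection{Coverage Phase}
The team holds the certified state for $H$ steps. If level $\bar n$ ends without a certificate, screening is \emph{undecided}, and ASLC holds the last settled state.

\section{Analysis of ASLC and of the Optimal Regret}
\label{sec:analysis}
We first bound the regret of ASLC. We then describe the unavoidable decisions and the testing problem that each of them poses. These ingredients give the asymptotics of $\Reg_T^*$.

\subsection{Convergence within Certification Phase}
The next lemma is a uniform version of the convergence result of~\cite{Durham2012}.

\begin{lemma}[Settling time]\label{lem:settle}
For any weights $x$, settling takes expected time at most $C$ and ends at a state with $r_a(x)=0$.
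\end{lemma}
\begin{proof}
Every update lowers $h_a\cdot x$, so there are fewer than $|\cS|$ updates. An improving pair, if one exists, is drawn with probability at least $N^{-2}$. This bounds the expected time. If neither Lloyd update improves, both terms of \eqref{eq:r} vanish.

Suppose instead that $x$ is positive and no pair improves. Let $P_i,P_j$ be adjacent and $U=P_i\cup P_j$. For any positions in the two cells, resplitting $U$ costs no more than keeping the cells. Hence $\eta_i$ and $\eta_j$ are centroids, and $h_a=\min\{d_U(\eta_i,\cdot),d_U(\eta_j,\cdot)\}$ on $U$. Every edge lies in some such $U$, so $h_a$ changes along an edge by at most its length. Since $h_a(\eta_i)=0$ for all $i$, we get $h_a\le h_\eta$, and so $f_{a,0}=0$.
\end{proof}

\subsection{Probability of Near Ties}
Let $\cA$ consist of the coordinate hyperplanes and the hyperplanes $(h_a-h_b)^\perp$ with $h_a\ne h_b$. A \emph{chamber} is a connected component of the set of points lying on no member of $\cA$. A \emph{facet} is a component of the set of points lying on exactly one member. A facet $F$ and its two adjacent chambers form an open convex set $U_F$.

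Each $r_a$ is nonnegative and is linear on the closure of each chamber. Therefore, \emph{if $r_a$ vanishes at one point of a chamber or facet, it vanishes on all of it}. Let $\Delta_1(x)\le\Delta_2(x)$ be the two smallest distances from $x$ to distinct members of $\cA$. Both functions are $1$-Lipschitz.

\begin{lemma}[Near ties]\label{lem:margin}
Let $s\ge0$.

(i) $\E[(1+\norm\phi)\one\{\Delta_k(\phi)\le s\}]\le Cs^k$ for $k=1,2$.

(ii) If $r_a(x)=0$ and $\norm{x-\phi}\le s$, then
\[
r_a(\phi)\le Ls\,\one\{\Delta_1(\phi)\le s\}.
\]
\end{lemma}
\begin{proof}
The function $(1+\norm\phi)p(\phi)$ is at most a constant times an isotropic Gaussian density. Under that density, the inner products with $k$ linearly independent unit normals have a bounded joint density. A union bound over $\cA$ gives (i). For (ii), if $\Delta_1(\phi)>s$, then $x$ and $\phi$ share a chamber and $r_a(\phi)=0$. Otherwise we use the Lipschitz bound.
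\end{proof}

Since $e_n$ is independent of $\phi$, we may apply (i) conditionally with $s$ depending on $e_n$.

\subsection{An Upper Bound on Expected Coverage Regret}
In all upper bounds we measure regret by $r_{a_t}(\phi)\ge0$. Cutting a procedure short at time $T$ can only reduce this quantity.

\begin{lemma}[Regret of screening]\label{lem:screen}
Under either certification rule, the expected regret of screening, plus that of holding a certified state for $H$ steps, is at most $C\varepsilon^{1/4}H^{1/3}$.
\end{lemma}
\begin{proof}
Given $\phi$ and the past, level $n$ lasts at most $Cn$ steps in expectation, and each step costs at most $L\norm\phi$. Level $1$ therefore costs at most $C\le C\varepsilon^{1/4}H^{1/3}$.

If $\Delta_1(x_n)>\rho_n$, the ball $\B(x_n,\rho_n)$ lies in one chamber and a state is certified. By \eqref{eq:est}, level $2n$ is thus reached only if $\Delta_1(\phi)\le\rho_n+\norm{e_n}$. For levels $n<\bar n$ we have $n<\varepsilon H^{2/3}$, so $\E\norm{e_n}\le C\rho_n$. By Lemma~\ref{lem:margin}(i), the levels after the first cost at most
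\[
C\sum_{n<\bar n}n\rho_n=CH^{1/6}\sum_{n<\bar n}n^{1/4}\le C\varepsilon^{1/4}H^{1/3},
\]
where the sums run over powers of two.

A state certified at level $n$ has $r_a(x_n)=0$. It also has $r_a(\phi)=0$ unless $\norm{e_n}>\rho_n$. By Lemma~\ref{lem:margin}, its contribution to the expected holding regret is at most
\begin{align*}
CH\,\E\big[\norm{e_n}^2\one\{\norm{e_n}>\rho_n\}\big]
&\le CH\rho_n^{-8}\,\E\norm{e_n}^{10}\\
&\le CnH^{-1/3}.
\end{align*}
Since $\bar n<2\varepsilon H^{2/3}$, these terms sum to at most $C\varepsilon H^{1/3}$.
\end{proof}

\begin{theorem}\label{thm:upper}
In both the Gaussian and the positive model, ASLC satisfies, for every $T\ge1$,
\[
\E\Big[\sum_{t=1}^TR_t(\phi)\Big]\le\E\Big[\sum_{t=1}^Tr_{a_t}(\phi)\Big]\le C\,T^{1/3}.
\]
\end{theorem}
\begin{proof}
\noindent\textbf{Step 1 (Regret from one epoch):}
Lemma~\ref{lem:screen} covers everything except the coverage phase after an undecided screening. The state held then has $r_a(x_{\bar n})=0$. By Lemma~\ref{lem:margin}, it contributes at most $CH\,\E\norm{e_{\bar n}}^2\le CH/\bar n\le CH^{1/3}$.

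\noindent\textbf{Step 2 (Summary):}
Epoch $j$ lasts at least $2^j$ steps, so only epochs with $2^j\le2T$ begin by time $T$. Summing $C2^{j/3}$ over these epochs gives the bound.
\end{proof}

\begin{remark}
The gain over~\cite{Wei2021} has two sources. Lemma~\ref{lem:margin} shows that $n$ samples per vertex leave expected regret $O(1/n)$ per step, whereas the estimate in~\cite{Wei2021} is of order $n^{-1/2}$. With a fixed $n$, this alone gives the epoch bound $O(n+H/n)$, or $O(\sqrt H)$. Certification supplies the rest by confining long learning phases to fields near a tie.
\end{remark}

\subsection{Critical Facets and the Price of Information}
From now on we work in the positive model.

\begin{definition}[Critical Facet]
A facet $F\subset\Omega$ is \emph{critical} if no state has $r_a=0$ on all of $U_F$. A state is \emph{free} for $F$ if $r_a=0$ on $F$.
\end{definition}

\begin{lemma}[Failure of certification]\label{lem:fail}
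Suppose that $x\in\Omega$, that $\Delta_2(x)>\rho$, and that no state has $r_a=0$ on $\B(x,\rho)\cap\Omega$. Then $\B(x,\rho)$ meets a critical facet $F$ and lies in $U_F$.
\end{lemma}
\begin{proof}
The ball meets at most one member of $\cA$. If it met none, or only a coordinate hyperplane, its intersection with $\Omega$ would lie in one chamber. A state with $r_a(x)=0$ would then violate the hypothesis. So the ball lies in $\Omega$, meets a facet $F$, and lies in $U_F$. The hypothesis makes $F$ critical.
\end{proof}

Fix a point $\theta$ of a critical facet. Call a state \emph{$\theta$-optimal} if it minimizes $h_a\cdot\theta$; such a state is free. A \emph{tie} of a state $a$ is a vector $f_{a,v}$ with $v\in V$ unoccupied and $f_{a,v}\cdot\theta=0$. The next lemma shows that, although many different partitions may be free, the team faces a single symmetric binary decision.

\begin{lemma}[Regret near a critical facet]\label{lem:facet}
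Let $F$ be critical. Every free state has a tie, and all its ties are normal to $F$. Moreover, $F$ has a nonzero normal $g=g_F$ with the following properties.

(i) There are states $a^{+1},a^{-1}$ with $r_{a^D}(\phi)=(-D\,g\cdot\phi)_+$ on $U_F$ for $D=\pm1$.

(ii) Every free state $a$ has a sign $D_a\in\{\pm1\}$ with $r_a(\phi)\ge(-D_a\,g\cdot\phi)_+$ for all $\phi$.
\end{lemma}
\begin{proof}
Fix $\theta\in F$ and let $a=(\eta,P)$ be free. As $\theta$ is positive, $f_{a,0}=0$, and hence $d_{P_i}(\eta_i,\cdot)=d(\eta_i,\cdot)$ on $P_i$. Without a tie, $r_a$ would vanish near $\theta$, and hence on $U_F$. So $a$ has a tie $f=f_{a,v}$. If $u$ is the position of the robot that owns $v$, the triangle inequality gives
\begin{equation}\label{eq:tie}
f(v)=-f(u)=\norm f_\infty=d(u,v)>0.
\end{equation}
Since $\theta$ lies on only one member of $\cA$, every tie is normal to $F$.

Choose a $\theta$-optimal state $a^*$ and a tie $g=f_{a^*,v^*}$. Let $P^*$ be the cell containing $v^*$, and let $u^*$ be the position of its robot. Moving this robot to $v^*$ gives a $\theta$-optimal state $b^*$ with tie $-g$. Both states are free, so
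\[
g=\big(d(u^*,\cdot)-d(v^*,\cdot)\big)\one_{P^*}.
\]
Let $f$ be any tie of any free state, with $u,v$ as in \eqref{eq:tie}. Since $f$ and $g$ are parallel, $g(u)$ and $g(v)$ have opposite signs and modulus $\norm g_\infty$. In particular $u,v\in P^*$, and
\[
2\norm g_\infty=|g(v)-g(u)|\le2d(u,v)=2\norm f_\infty .
\]
Thus $f=\beta g$ with $|\beta|\ge1$. Now $r_a(\phi)\ge(f\cdot\phi)_+$ proves (ii).

Any tie of any $\theta$-optimal state could have served as $g$, so all such ties equal $\pm g$. A tie of $a^*$ is therefore nonzero at $u^*$ and comes from the cell $P^*$. By \eqref{eq:tie} it is negative at $u^*$, so it equals $g$. Hence $r_{a^*}(\phi)=(g\cdot\phi)_+$ near $\theta$, and on $U_F$ by linearity on chambers. Likewise $r_{b^*}(\phi)=(-g\cdot\phi)_+$ on $U_F$. This proves (i).
\end{proof}

Properties (i) and (ii) determine $g_F$ up to sign. Now suppose that the team spends $w_a>0$ steps in each state $a$. Vertex $v$ receives $n_v(w)=\sum_{a\text{ occupies }v}w_a>0$ samples, and the sample means estimate $g_F\cdot\phi$ with variance
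\[
\nu_F(w)=\sigma^2\sum_{v\in V}g_F(v)^2/n_v(w).
\]

\begin{definition}[Price of Information]
For a critical facet $F$ and $\theta\in F$, let
\begin{equation}\label{eq:price}
\gamma_F(\theta)=\inf_{w\in\R_{>0}^{\cS}}\ \nu_F(w)\sum_{a\in\cS}w_ar_a(\theta).
\end{equation}
With $d\theta$ denoting $(m-1)$-dimensional surface measure, let
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_{F\text{ critical}}\frac1{\norm{g_F}}\int_F\gamma_F(\theta)^{2/3}p(\theta)\,d\theta .
\end{equation}
\end{definition}

As an infimum of continuous functions, $\gamma_F$ is upper semicontinuous. Also $\gamma_F(\theta)\le C\norm\theta$, so $\Gamma<\infty$. For $\zeta\in\R^m$ and $a=(\eta,P)$, put $I_a(\zeta)=\sigma^{-2}\sum_i\zeta(\eta_i)^2$.

\begin{lemma}[Positivity and duality]\label{lem:price}
Let $F$ be critical and $g=g_F$.

(i) If every vertex of $\supp g$ is occupied by some free state, then $\gamma_F=0$ on $F$. Otherwise $\gamma_F>0$ on $F$.

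(ii) If $\gamma_F(\theta)>0$, there is a $\zeta$ with $g\cdot\zeta=1$ and $\gamma_F(\theta)I_a(\zeta)\le r_a(\theta)$ for all $a\in\cS$.
\end{lemma}
\begin{proof}
In the first case of (i), give weight $1$ to the free states and let the other weights tend to zero. The variance stays bounded and the cost tends to zero. In the second case, take $v\in\supp g$ occupied by no free state. The product in \eqref{eq:price} is at least $\sigma^2g(v)^2\min_{a\text{ occupies }v}r_a(\theta)>0$.

For (ii), write $\gamma=\gamma_F(\theta)$. For positive $w$, the Cauchy--Schwarz inequality and \eqref{eq:price} give
\[
\inf_{g\cdot\zeta=1}\gamma\sum_aw_aI_a(\zeta)=\frac\gamma{\nu_F(w)}\le\sum_aw_ar_a(\theta).
\]
The left side is nondecreasing in $w$ and the right side is continuous, so the outer inequality extends to $w\ge0$. The function $\sum_aw_a(\gamma I_a(\zeta)-r_a(\theta))$ is continuous, convex in $\zeta$, and linear in $w$ on the compact probability simplex. By the minimax theorem~\cite{Sion1958}, the infimum and the maximum may be exchanged. This gives
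\[
\inf_{g\cdot\zeta=1}\max_a\big(\gamma I_a(\zeta)-r_a(\theta)\big)\le0 .
\]
Every vertex is occupied by some state, so the maximum tends to infinity with $\norm\zeta$. The infimum is therefore attained.
\end{proof}

\subsection{Sequential Testing of a Sign}
We recall the problem of~\cite{Chernoff1961}. One observes $X_s=zs+W_s$, where $W$ is a standard Brownian motion and $z$ is unknown. A \emph{test} consists of a bounded stopping time $\tau$ and an answer $D\in\{\pm1\}$ determined at time $\tau$. Both may use an independent seed. The risk of the test is $\psi(z)=\E_z[\tau+(-Dz)_+]$. Define
\begin{equation}\label{eq:kappa}
\kappa_M=\inf_{\text{tests}}\int_{-M}^M\psi(z)\,dz,\qquad\kappa=\sup_{M\ge1}\kappa_M .
\end{equation}

\begin{lemma}[Nearly optimal tests]\label{lem:test}
We have $0<\kappa<\infty$. Let $\delta\in(0,1)$, $K=\lceil1/\delta\rceil$ and $M\ge1$. There are an integer $q$ and a test that observes $X$ and stops only at multiples of $1/q$, has $\tau\le K$, and satisfies $\int_{-M}^M\psi\le\kappa+3\delta$. Its risk is continuous and is at most $K+|z|$.
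\end{lemma}
\begin{proof}
For $s>0$ and $b\ge0$, Fubini's theorem gives
\begin{equation}\label{eq:wrong}
\int_\R|z|\,\Prob_z\big(X_s\sgn z<-bs\big)\,dz=\E\big[(W_s/s-b)_+^2\big].
\end{equation}
For $b=0$ this equals $1/(2s)$.

To bound $\kappa_M$, choose $s_0=2^{-k}\le1/M$ and look at the times $s=s_0,2s_0,\dots,1$. Stop when $|X_s|>s^{1/4}$ or $s=1$, and answer $\sgn X_s$. Since $\int\Prob_z(|X_s|\le s^{1/4})\,dz=2s^{-3/4}$, we have $\int_{-M}^M\E_z\tau\,dz\le2+2\sum_ss^{1/4}$. By \eqref{eq:wrong}, wrong answers at $s<1$ contribute at most $s^6\,\E(W_s/s)^{10}=945s$, and those at $s=1$ contribute at most $1/2$. The total is bounded uniformly in $M$.

For positivity we use the Bretagnolle--Huber inequality $P(A)+Q(A^c)\ge\frac12\exp(-\mathrm{KL}(P\|Q))$~\cite[Thm.~14.2]{Lattimore2020}. The divergence between the stopped observations under $z$ and $-z$ is $2z^2\E_z\tau$. For $z\in[1/2,1]$, either $\E_z\tau\ge1$ or this divergence is at most $2$. In both cases $\psi(z)+\psi(-z)\ge\exp(-2)/4$. Hence $\kappa_1>0$.

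Now take a test with $\int_{-M}^M\psi\le\kappa+\delta$. If it has not stopped by time $K$, stop it and answer $\sgn X_K$. By \eqref{eq:wrong}, this adds at most $\delta$ to the integral. Round $\tau$ up to a multiple of $1/q$, where $q\ge2M/\delta$, which adds at most $\delta$ again. Between grid points the path is a Brownian bridge whose conditional law does not involve $z$, so it can be generated from the seed. Finally, the law of the finitely many grid values is continuous in $z$ in total variation, so $\psi$ is continuous.
\end{proof}

\subsection{Exact Asymptotics of Expected Coverage Regret}
We can now state the main result.

\begin{theorem}\label{thm:exact}
In the positive model, for every graph and every team size,
\[
\lim_{T\to\infty}\frac{\Reg_T^*}{T^{1/3}}=\kappa\,\Gamma,
\]
with $\Gamma$ and $\kappa$ given by \eqref{eq:Gamma} and \eqref{eq:kappa}. The same limit is achievable under the delays of Assumption~\ref{ass:delay}.
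\end{theorem}
\begin{proof}
Steps 1--3 prove the lower bound, for which we may assume $\Gamma>0$. Steps 4--6 prove the upper bound.

\smallskip
\noindent\textbf{Step 1 (A local bound for every state):}
Fix $\delta\in(0,1)$ and $M\ge1$. Take $\theta_0$ in a critical facet $F$ with $\gamma_F(\theta_0)>0$. Let $g=g_F$ and $\gamma_0=(1-\delta)\gamma_F(\theta_0)$, and let $\zeta$ be given by Lemma~\ref{lem:price}(ii) at $\theta_0$. Put $D_a=1$ for states that are not free. We claim that on a small open ball $O$ around $\theta_0$,
\begin{equation}\label{eq:local}
r_a(\phi)\ge\gamma_0I_a(\zeta)+(-D_a\,g\cdot\phi)_+\quad\text{for all }a\in\cS .
\end{equation}
A free state has $I_a(\zeta)=0$, so for it this is Lemma~\ref{lem:facet}(ii). For any other state the inequality is strict at $\theta_0$, and so it holds nearby.

Since $p$ is continuous at $\theta_0$ and $\gamma_F$ is upper semicontinuous, we may shrink $O$ so that also
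\begin{equation}\label{eq:dens}
\gamma_0^{2/3}p(\phi)\ge(1-\delta)\gamma_F(\theta)^{2/3}p(\theta)
\end{equation}
for all $\phi\in O$ and $\theta\in O\cap F$.

\smallskip
\noindent\textbf{Step 2 (From a policy to a test):}
Let $Q\subset O\cap F$ be compact and let $\lambda=(T/\gamma_0)^{1/3}$. For large $T$, the tube
\[
Q_T=\{\theta+z\zeta/\lambda:\ \theta\in Q,\ |z|\le M\}
\]
lies in $O$. Fix a policy and $\theta\in Q$. We simulate the policy on the field $\phi=\theta+z\zeta/\lambda$ using the process $X$, without knowing $z$.

In state $a$, subtract the known values of $\theta$ from the samples. The result is $Y\sim\cN(z\zeta_a/\lambda,\sigma^2I)$, where $\zeta_a=(\zeta(\eta_i))_{i\le N}$. The statistic $\zeta_a\cdot Y/(\lambda\sigma^2)$ has the law of an increment of $X$ over time $I_a(\zeta)/\lambda^2$. The component of $Y$ orthogonal to $\zeta_a$ is independent of this statistic, and its law does not involve $z$. We can therefore generate $Y$ from the next such increment and the seed. If $\zeta_a=0$, the seed alone suffices.

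After $T$ simulated steps, we stop at the bounded stopping time $\tau=\lambda^{-2}\sum_tI_{a_t}(\zeta)$. We answer $D_{a_t}$ for an independent, uniformly chosen $t\le T$. Let $\psi_\theta$ be the risk of this test. Since $g\cdot\phi=z/\lambda$ and $\gamma_0\lambda^2=T/\lambda$, summing \eqref{eq:local} gives, for $|z|\le M$,
\begin{equation}\label{eq:reduce}
\E\Big[\sum_{t=1}^Tr_{a_t}(\phi)\,\Big|\,\phi\Big]\ge\frac T\lambda\,\psi_\theta(z).
\end{equation}

\smallskip
\noindent\textbf{Step 3 (Integration over the prior):}
On $Q_T$ we have $d\phi=d\theta\,dz/(\lambda\norm g)$. Also $T/\lambda^2=T^{1/3}\gamma_0^{2/3}$. By \eqref{eq:reduce}, \eqref{eq:dens} and \eqref{eq:kappa}, the fields in $Q_T$ contribute at least
\[
(1-\delta)\,\kappa_M\,T^{1/3}\,\frac1{\norm g}\int_Q\gamma_F^{2/3}p\,d\theta
\]
to the expected regret.

Countably many sets $O\cap F$ cover the critical facets with positive price. By inner regularity, there are finitely many disjoint compact sets $Q$, each inside one such set, that together carry at least $(1-\delta)\Gamma$ of the integral \eqref{eq:Gamma}. Their tubes are disjoint once $T$ exceeds a threshold that does not depend on the policy. Hence
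\[
\liminf_{T\to\infty}T^{-1/3}\Reg_T^*\ge(1-\delta)^2\kappa_M\Gamma .
\]
Letting $\delta\to0$ and taking the supremum over $M$ proves the lower bound.

\smallskip
\noindent\textbf{Step 4 (A matching policy):}
Fix $\varepsilon,\delta\in(0,1)$ and integers $J,M\ge1$, and take the test of Lemma~\ref{lem:test}. Constants $C'$ may depend on these choices but not on $T$. For a critical facet $F$ and $x\in\R^m$, let
\[
\gamma_{F,J}(x)=\frac1J+\min_{w\in\{1,\dots,J\}^{\cS}}\nu_F(w)\sum_aw_ar_a(x).
\]
This function is continuous and lies between $1/J$ and $C(1+\norm x)$. The product in \eqref{eq:price} is continuous and scale invariant in $w$, so $\gamma_{F,J}\downarrow\gamma_F$ on $F$ as $J\to\infty$.

The policy screens once, with $H=T$, parameter $\varepsilon$ and the exhaustive rule. A certified state is held to the end. If screening is undecided, write $x,\rho,e$ for $x_{\bar n},\rho_{\bar n},e_{\bar n}$. If $\Delta_2(x)\le\rho$, the policy holds the settled state. Otherwise Lemma~\ref{lem:fail} supplies a critical facet $F$. Set $g=g_F$, $\hat\gamma=\gamma_{F,J}(x)$ and $\lambda=(T/\hat\gamma)^{1/3}$, and let $w$ attain the minimum defining $\hat\gamma$.

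The policy now samples in blocks. In one block it spends $\ell w_a$ steps in each state $a$, where $\ell=\lceil\lambda^2\nu_F(w)/q\rceil$. The samples of the block give an unbiased Gaussian estimate of $g\cdot\phi$ with variance at most $q/\lambda^2$. Add independent Gaussian noise to make the variance exactly $q/\lambda^2$, and multiply by $\lambda/q$. The result has law $\cN(z/q,1/q)$ with $z=\lambda\,g\cdot\phi$, and it serves as the next increment of $X$. When the test stops with answer $D$, the team holds $a^D$.

\smallskip
\noindent\textbf{Step 5 (Regret after an undecided screening):}
Write $e=\sigma\bar n^{-1/2}Z$, where $Z$ is standard normal and independent of $\phi$. Then
\[
\xi:=\rho+\norm e\le AT^{-1/3}(1+\norm Z),
\]
where $A$ depends only on $\varepsilon$ and $\sigma$.

Suppose that $\Delta_2(x)\le\rho$, or that a test is run and $\phi\notin U_F$. In the latter case, the segment from $x\in U_F$ to $\phi$ meets a second member of $\cA$. In both cases, therefore, $\Delta_2(\phi)\le\xi$. The state finally held has zero regret at some point of $\B(x,\rho)$, so it costs at most $L\xi$ per step. By Lemma~\ref{lem:margin}(i), holding in these cases contributes at most $CT\,\E\xi^3\le C'$.

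Next, condition on $\phi$ and on a screening that leads to a test. Including delays, each block has expected regret at most
\[
\ell\sum_aw_ar_a(\phi)+C'\norm\phi\le\frac{\lambda^2}q\big(\hat\gamma+C'\norm e\big)+C'\norm\phi .
\]
There are $q\tau\le qK$ blocks. If $\phi\in U_F$, holding $a^D$ costs at most $(T/\lambda)(-Dz)_+$ by Lemma~\ref{lem:facet}(i). Since $\hat\gamma\lambda^2=T/\lambda=T^{2/3}\hat\gamma^{1/3}$, the conditional expected regret not yet accounted for is at most
\begin{equation}\label{eq:second}
T^{2/3}\hat\gamma^{1/3}\psi(z)+C'\big(T^{2/3}\norm e+\norm\phi\big).
\end{equation}
A test for $F$ is run only on the event $E_F=\{\mathrm{dist}(\phi,F)\le\xi\}$. By Lemma~\ref{lem:margin}(i), the second term of \eqref{eq:second} contributes at most $C'(T^{2/3}\E\xi^2+1)\le C'$. With Lemma~\ref{lem:screen}, the expected regret divided by $T^{1/3}$ is at most
\begin{equation}\label{eq:total}
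C\varepsilon^{1/4}+C'T^{-1/3}+\sum_{F\text{ critical}}T^{1/3}\,\E\big[\one_{E_F}\hat\gamma^{1/3}\psi(z)\big].
\end{equation}
In the term for $F$, the quantities $\hat\gamma$ and $z$ are the functions of $(\phi,Z)$ defined in Step~4.

\smallskip
\noindent\textbf{Step 6 (Passage to the limit):}
Fix $F$ and substitute $\phi=\theta+T^{-1/3}y\,g/\norm g^2$, with $\theta\in g^\perp$ and $y\in\R$. The term for $F$ in \eqref{eq:total} becomes
\[
\frac1{\norm g}\,\E_Z\iint\one_{E_F}\,\hat\gamma^{1/3}\psi\big(y/\hat\gamma^{1/3}\big)\,p(\phi)\,d\theta\,dy .
\]
On $E_F$ we have $|y|\le A\norm g(1+\norm Z)$. Moreover, $\hat\gamma^{1/3}\psi(y/\hat\gamma^{1/3})\le K\hat\gamma^{1/3}+|y|$ and $\hat\gamma\le C(1+\norm\phi+\norm Z)$. Since $\norm\phi\ge\norm\theta$, the integrand is at most the integrable function
\[
C'(1+\norm Z)\exp(-\norm\theta^2/C)\,\one\{|y|\le A\norm g(1+\norm Z)\}.
\]

Fix $(\theta,y,Z)$ and let $T\to\infty$. If $\theta$ lies outside the closure of $F$, then $E_F$ eventually fails. If $\theta\in F$, then $\phi$ and $x$ tend to $\theta$, so $p(\phi)\to p(\theta)$ and $\hat\gamma\to\gamma_{F,J}(\theta)$. The relative boundary of $F$ has measure zero. We apply the reverse Fatou lemma, substitute $y=\gamma_{F,J}(\theta)^{1/3}z$, and use $\gamma_{F,J}\ge1/J$. The upper limit of the term for $F$ is then at most $\norm g^{-1}\int_F\gamma_{F,J}^{2/3}\,p\,d\theta$ times
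\[
\int_\R\psi(z)\,\Prob\big(|z|\le J^{1/3}A\norm g(1+\norm Z)\big)\,dz .
\]
The range $|z|\le M$ contributes at most $\kappa+3\delta$. On the remaining range we use $\psi(z)\le K+|z|$ and the Gaussian tail of $Z$. As $K$, $J$ and $A$ do not depend on $M$, we can choose $M$ so that this range contributes at most $\delta$ for every $F$. Therefore
\[
\limsup_{T\to\infty}\frac{\Reg_T^*}{T^{1/3}}\le C\varepsilon^{1/4}+\sum_F\frac{\kappa+4\delta}{\norm{g_F}}\int_F\gamma_{F,J}^{2/3}\,p\,d\theta .
\]
Let $\varepsilon,\delta\to0$ and $J\to\infty$. By dominated convergence, the right side tends to $\kappa\Gamma$.
\end{proof}

\subsection{Polylogarithmic Regret when the Constant Vanishes}

\begin{theorem}\label{thm:log}
In the positive model, if $\Gamma=0$, some policy that does not know the horizon has expected cumulative regret at most $C\log^2T$ for all $T\ge2$.
\end{theorem}
\begin{proof}
\noindent\textbf{Step 1 (A policy for known $T$):}
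Use the radii $\rho_n=b\sqrt{(\log T)/n}$, with a constant $b$ chosen below. Run estimation phases for $n=1,2,4,\dots$ until $\Delta_2(x_n)>\rho_n$. If some state has $r_a=0$ on $\B(x_n,\rho_n)\cap\Omega$, hold it.

Otherwise Lemma~\ref{lem:fail} gives a critical facet $F$ with $\B(x_n,\rho_n)\subset U_F$. Since $\Gamma=0$ and $p>0$ on $F$, Lemma~\ref{lem:price}(i) shows that the free states occupy all of $\supp g_F$. For $k=1,2,4,\dots$, run a block of $k$ steps in each free state. The block gives an unbiased Gaussian estimate $Y_k$ of $y=g_F\cdot\phi$ with variance at most $C/k$. As soon as $|Y_k|>\rho_k$, hold $a^{\sgn Y_k}$.

Only levels and blocks of size at most $T$ can be completed. Choose $b$ so that, given $\phi$, with probability at least $1-1/T$ all of them satisfy $\norm{e_n}\le\rho_n$ and $|Y_k-y|\le\rho_k$. The complementary event contributes at most $L\,\E\norm\phi$. We now bound the contribution of the good event.

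\noindent\textbf{Step 2 (Regret from estimation phases):}
Level $2n$ is reached only if $\Delta_2(\phi)\le2\rho_n$. By Lemma~\ref{lem:margin}(i), it contributes at most $Cn\rho_n^2\le C\log T$. There are $O(\log T)$ levels.

\noindent\textbf{Step 3 (Regret from blocks and coverage):}
The final ball contains $\phi$, and a declared sign is correct. Hence the state finally held has zero regret. For a free state, $r_a$ is linear on each chamber adjacent to $F$ and vanishes on $F$. So $r_a(\phi)\le C|y|$ on $U_F$.

Block $2k$ is run only if $|y|\le2\rho_k$, that is, only if $k\le4b^2(\log T)/y^2$. The blocks therefore cost at most
\[
C|y|+C\min\{T|y|,\ (\log T)/|y|\}.
\]
For each of the finitely many $F$, the variable $g_F\cdot\phi$ has a bounded density and a finite mean. Splitting the expectation at $|y|=1/T$ and $|y|=1$ bounds it by $C\log^2T$. Delays add $O(\log T)$.

\noindent\textbf{Step 4 (Unknown horizon):}
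Restart the policy with horizons $2^{2^j}$, $j=0,1,\dots$, a standard device~\cite{Besson2018}. Run $j$ costs at most $C4^j$. Every run begun by time $T$ has horizon at most $T^2$, so the sum is at most $C\log^2T$.
\end{proof}

\section{Results for Particular Environments}
\label{sec:examples}
By Lemma~\ref{lem:price}(i), whether $\Gamma$ is positive depends only on $G$ and $N$. We settle this question for three families, starting with two for which Theorem~\ref{thm:upper} has the optimal order.

\begin{proposition}[One robot]\label{prop:one}
If $N=1$, then $\Gamma>0$ unless all distances between distinct vertices are equal.
\end{proposition}
\begin{proof}
Call distinct vertices $u,v$ \emph{close} if no third vertex lies on a shortest path between them. Close pairs connect $V$. Suppose that $d(u,\cdot)=d(v,\cdot)$ outside $\{u,v\}$ for every close pair. The corresponding transpositions are then isometries, and they generate all permutations of $V$. So all distances are equal.

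Otherwise, for some close pair, $g=d(u,\cdot)-d(v,\cdot)$ is nonzero at a third vertex. For fields near $\one_{\{u,v\}}$, only $u$ and $v$ can be centroids. The positive fields of $g^\perp$ near this point form a nonempty relatively open set, which therefore meets a facet $F$. The free states of $F$ are $u$ and $v$, with local regrets $(\pm g\cdot\phi)_+$. Thus $F$ is critical, and $\gamma_F>0$ by Lemma~\ref{lem:price}(i).
\end{proof}

For $N=1$, the Cauchy--Schwarz inequality evaluates the price as $\gamma_F(\theta)=\sigma^2\big(\sum_v|g_F(v)|\sqrt{r_v(\theta)}\big)^2$.

\begin{proposition}[Any team size]\label{prop:path}
Let $G$ be a path on the vertices $1,\dots,m$ whose edge lengths strictly decrease from left to right. If $m\ge N+2$, then $\Gamma>0$.
\end{proposition}
\begin{proof}
Consider the fields with $\theta(N)=\sum_{v>N}\theta(v)$ and $\theta(u)>\sum_{v>u}\theta(v)$ for all $u\ne N$. They form a nonempty relatively open subset of a member of $\cA$. Take such a $\theta$ in a facet $F$.

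Cells are intervals, and centroids are weighted medians. The only centroid of an interval is its left end, except that $[N,m]$ has the two centroids $N$ and $N+1$. Suppose the rightmost cell of a free state is not $[N,m]$. Then all robots stand at left ends, and some other cell $[u,v]$ has $u<v$. Vertex $v$ is strictly closer to the robot at $v+1$ than to the robot at $u$, which contradicts $f_{a,0}=0$.

Every free state therefore has the cell $[N,m]$. It has a tie and does not occupy $m$. Hence $F$ is critical, and $m\in\supp g_F$ gives $\gamma_F>0$.
\end{proof}

Equal edge lengths change the answer. A vertex equidistant from two robots can be handed from one to the other at no cost, and this lets the team escape a tie.

\begin{proposition}[Uniform grids and trees]\label{prop:grid}
Let $G$ be a Cartesian product of trees with all edges of equal length, and let $N\ge2$. Then no facet is critical. Consequently $\Reg_T^*=O(\log^2T)$.
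\end{proposition}
\begin{proof}
Scale the edges to length one. Suppose that $F$ is critical, and fix $\theta\in F$.

\noindent\textbf{Step 1 (Every $\theta$-optimal state has $\supp g_F$ as a cell):}
Let $(\eta,P)$ be $\theta$-optimal. By Lemma~\ref{lem:facet} it has a tie, say at $v_0\in P_i$. Put $u=\eta_i$, $\bar d=\min_{j\ne i}d(\eta_j,\cdot)$ and $\Phi(x)=\sum_{v\in P_i}\theta(v)d(x,v)$. For every vertex $x$,
\begin{equation}\label{eq:chain}
\begin{split}
h_\eta\cdot\theta&\le\sum_v\theta(v)\min\{\bar d(v),d(x,v)\}\\
&\le\Phi(x)+\sum_{v\notin P_i}\theta(v)\bar d(v).
\end{split}
\end{equation}
The first inequality is optimality. It is strict if another robot occupies $x$, because adding an $N$th distinct position lowers the cost. Both inequalities are equalities at $x=u$, so $u$ minimizes $\Phi$. The tie and $d\le d_{P_i}$ show that $v_0\ne u$ also minimizes $\Phi$.

The function $\Phi$ is a sum of functions of the separate coordinates, each convex along the paths of its tree. Its minimizers thus form a product of subtrees, and some minimizer $u'$ is adjacent to $u$. Equality holds throughout \eqref{eq:chain} at $x=u'$. So replacing $u$ by $u'$ gives an optimal configuration $\eta'$ with distinct positions, and for $x\in\{u,u'\}$,
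\begin{equation}\label{eq:both}
d(x,\cdot)\le\bar d\ \text{ on }P_i,\qquad d(x,\cdot)\ge\bar d\ \text{ off }P_i .
\end{equation}
In particular $u'\in P_i$, and $h_\eta-h_{\eta'}=(d(u,\cdot)-d(u',\cdot))\one_{P_i}$. This vector is $\pm1$ at every vertex of $P_i$, since $G$ is bipartite. It is orthogonal to $\theta$, and hence parallel to $g_F$. Thus $P_i=\supp g_F$.

\noindent\textbf{Step 2 (Changing that cell):}
Take an edge $vv'$ with $v\in P_i$ and $v'\notin P_i$. After exchanging $(u,\eta)$ and $(u',\eta')$ if necessary, $d(u',v)=d(u,v)+1$. By \eqref{eq:both}, $\bar d(v)\ge d(u',v)$.

If equality holds, form $\cV(\eta')$ with robot $i$ last in priority. Its cell contains $u'$ but not $v$. Otherwise $\bar d(v)\ge d(u,v)+2$, so $\bar d(v')\ge d(u,v)+1\ge d(u,v')$. Form $\cV(\eta)$ with robot $i$ first in priority. Its cell contains $u$ and $v'$. In either case, a $\theta$-optimal state has a cell that meets $\supp g_F$ but differs from it. This contradicts Step~1.
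\end{proof}

Proposition~\ref{prop:grid} covers the four-neighbor $21\times21$ grid with nine robots, the grid and team size simulated in~\cite{Wei2021}. Together with Proposition~\ref{prop:path}, it also shows that an arbitrarily small change in the edge lengths of a path can move the optimal regret from $O(\log^2T)$ to $\Theta(T^{1/3})$.

\section{Conclusions}
\label{sec:conclusions}
Letting the data end each learning phase lowers the bound on expected coverage regret from $O(T^{2/3}\log^3T)$ to $O(T^{1/3})$. For positive fields, every instance falls into one of two cases. Either the optimal regret is asymptotic to $\kappa\Gamma T^{1/3}$ with $\Gamma>0$, in which case ASLC has the optimal order, or the optimal regret is $O(\log^2T)$.

These results concern a fixed environment and a growing horizon, and we do not claim that the constants are polynomial in $m$. ASLC uses only tours, broadcasts and local search. The policies of Theorems~\ref{thm:exact} and~\ref{thm:log} search over all states, and the first also needs the horizon. Efficient versions of these two policies, and the exact order of the regret when $\Gamma=0$, are left for future work.

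\end{document}
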